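# SHORT PROOFS OF DO'S THEOREMS ON SECOND-ORDER EPI-DERIVATIVES OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two principal theorems of C. N. Do on generalized second-order derivatives are given short, independent proofs under their original hypotheses. The first says that a closed proper convex function on a reflexive Banach space is twice epi-differentiable at a point, relative to a subgradient, exactly when its subdifferential has a maximal monotone proto-derivative there. The second says that twice epi-differentiability passes from a normal proper convex integrand on $\mathbf R^N$ to its integral functional on $\mathscr L^p$, provided $1<p<\infty$, the measure is $\sigma$-finite and the functional is proper. Neither proof uses conjugate functions or a general theorem on Mosco convergence.

Second-order epi-derivatives describe how the subgradients of a convex function respond to perturbations. Rockafellar [13] established this in finite dimensions, and Do [4] carried the theory over to reflexive Banach spaces. Do's paper has two principal results. Theorem 3.9, on which its calculus rests, matches the epi-derivative of a function with the proto-derivative of its subdifferential. Theorem 5.5, singled out in its abstract, permits epi-differentiation under the integral sign.

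Both are deduced in [4] from more general theorems. The first comes from Attouch's theorem [1, Theorem 3.66] and the closedness of the class of subdifferentials among maximal monotone operators. The second comes from the theorem of Joly and de Thélin [7] on the convergence of convex integrals and their conjugates. Later work on integral functionals has enlarged the admissible integrands and spaces; see [8], [9], [11], and the general lower estimate that Giner [6] obtains by duality. Closest in purpose to this note is the work of Christof and Wachsmuth [3]. Without Attouch's theorem, they characterize twice epi-differentiability in Hilbert spaces by the directional differentiability of a solution mapping.

Here both of Do's theorems are proved from the definitions. For the first (Theorem 3.3), one scaling inequality determines the limiting values of the difference quotients, and the epi-derivative can then be written down explicitly. This shortens an argument of [3], and it requires no renorming, no convergence of Moreau envelopes and no integration of subdifferentials. For the second (Theorem 4.2), the upper estimate is one application of dominated convergence. The lower estimate is one application of the lemmas of Mazur and Fatou, a classical combination in semicontinuity theory [2], [5, Chapter VIII]. Apart from textbook facts of integration and of functional and convex analysis, the only result quoted is Castaing's representation of a measurable multifunction.

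In what follows $E$ is a real reflexive Banach space. The arrows $\to$ and $\rightharpoonup$ denote norm and weak convergence, and "closed" means lower semicontinuous.

## 1. Limits of sets and functions

**Definition 1.1.** For subsets $C_t$ $(t>0)$ of a normed space, put

$$\liminf C_t=\{y:\lim_{t\downarrow0}d(y,C_t)=0\},\qquad \limsup C_t=\{y:\liminf_{t\downarrow0}d(y,C_t)=0\}.$$

The family *converges* to $C$ if both sets equal $C$.

Thus $y\in\liminf C_t$ when, for every sequence $t_n\downarrow0$, it is the limit of points $y_n\in C_{t_n}$ ($n$ large). For $\limsup C_t$, replace "every" by "some." The set $\liminf C_t$ is closed, and it is convex if the $C_t$ are.

**Definition 1.2.** Functions $q_t:E\to\overline{\mathbf R}$ *Mosco converge* to $q$ if, for each $t_n\downarrow0$ and each $u\in E$,

$$q(u)\le\liminf q_{t_n}(u_n)\quad\text{for every sequence }u_n\rightharpoonup u,\tag{1.1}$$

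$$q(u)\ge\limsup q_{t_n}(u_n)\quad\text{for some sequence }u_n\to u.\tag{1.2}$$

Condition (1.2) is the inclusion $\operatorname{epi}q\subset\liminf(\operatorname{epi}q_t)$, and (1.1) implies the opposite inclusion. Since $(t_n)$ is arbitrary, (1.1) may also be applied along subsequences.

## 2. Second-order difference quotients

Let $f$ be a closed proper convex function on $E$, finite at $x$, and let $z\in E^*$. Write

$$g(u)=f(x+u)-f(x)-\langle z,u\rangle,\qquad q_t(u)=g(tu)/t^2\quad(t>0).\tag{2.1}$$

Each $q_t$ is closed and convex, with $q_t(0)=0$. It is nonnegative exactly when $z\in\partial f(x)$.

**Definition 2.1.** The function $f$ is *twice epi-differentiable at $x$ relative to $z$* if the $q_t$ Mosco converge to a function $q$ with $q(0)\ne-\infty$. Its *second-order epi-derivative* is then $f''_{x,z}=2q$.

**Lemma 2.2.** *In that case $z\in\partial f(x)$, and $q$ is closed, convex and nonnegative, with $q(0)=0$.*

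*Proof.* If $g(u)<0$ for some $u$, convexity gives $q_t(t^{1/2}u)\le t^{-1/2}g(u)$ for $t\le1$, and (1.1) forces $q(0)=-\infty$. So $g\ge0$. Now $q\ge0$ by (1.2) and $q(0)\le0$ by (1.1). Finally, $\operatorname{epi}q=\liminf(\operatorname{epi}q_t)$ is closed and convex. $\square$

The next lemma is an asymptotic form of Euler's identity for functions homogeneous of degree two. It assumes no convergence of the functions $q_t$.

**Lemma 2.3.** *Let $z\in\partial f(x)$ and $\eta_t\in\partial q_t(\xi_t)$ for $t>0$. If $(\xi_t,\eta_t)\to(\xi,\eta)$ as $t\downarrow0$, then*

$$q_t(\xi_t)\to\tfrac12\langle\eta,\xi\rangle.$$

*Proof.* Put $a(t)=q_t(\xi_t)$ and $c=\langle\eta,\xi\rangle$. The subgradient inequality tested at $0$ gives $0\le a(t)\le\langle\eta_t,\xi_t\rangle$, so $a$ is bounded near $0$. Tested at $\theta\xi_{\theta t}$, for fixed $\theta>0$, it gives

$$\theta^2a(\theta t)=q_t(\theta\xi_{\theta t})\ge a(t)+\langle\eta_t,\theta\xi_{\theta t}-\xi_t\rangle=a(t)+(\theta-1)c+o(1).$$

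Let $m$ be either the upper or the lower limit of $a(t)$ as $t\downarrow0$. The corresponding limit of $a(\theta t)$ is also $m$, so

$$(\theta^2-1)m\ge(\theta-1)c\qquad\text{for all }\theta>0.\tag{2.2}$$

Divide by $\theta-1$ and let $\theta\to1$ from each side. This gives $2m=c$. $\square$

**Remark 2.4.** The test point $\theta\xi_{\theta t}$ is due to Christof and Wachsmuth [3, proof of Theorem 2.7]. They first derive a variational inequality and an Euler identity for the weak lower second subderivative, and then bound the upper limit by an induction. The observation that both limits satisfy (2.2) makes those three steps unnecessary.

## 3. Proto-derivatives of subdifferentials

We keep the notation (2.1). Since $\partial q_t(\xi)=[\partial f(x+t\xi)-z]/t$, the graph of $\partial q_t$ is

$$A_t=\frac1t\,[\operatorname{gph}\partial f-(x,z)]\subset E\times E^*.$$

**Definition 3.1.** Let $z\in\partial f(x)$. If the sets $A_t$ converge, $\partial f$ is *proto-differentiable at $x$ relative to $z$*. The multifunction whose graph is their limit is the *proto-derivative* $(\partial f)'_{x,z}$.

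A set $A\subset E\times E^*$ is *monotone* if $\langle\eta-w,\xi-v\rangle\ge0$ for all $(\xi,\eta),(v,w)\in A$. It is *maximal monotone* if, in addition, no larger set is monotone. The graph of a subdifferential is monotone, as one sees by adding two subgradient inequalities.

**Lemma 3.2.** *Let $h\ge0$ be a closed proper convex function on $E$, let $(\xi,\eta)\in E\times E^*$, and let $k>0$. Then $h-\langle\eta,\cdot\rangle+\frac k2\|\cdot-\xi\|^2$ has a minimizer $v$, and some $w\in\partial h(v)$ satisfies*

$$\|\eta-w\|=k\|v-\xi\|,\qquad\langle\eta-w,v-\xi\rangle=k\|v-\xi\|^2.\tag{3.1}$$

*Proof.* The function is coercive and weakly lower semicontinuous, so reflexivity provides $v$. The subdifferential of a sum of two proper convex functions, one of them finite and continuous, is the sum of their subdifferentials [5, Chapter I]. Hence $(\eta-w)/k$ is a subgradient of $\frac12\|\cdot\|^2$ at $v-\xi$ for some $w\in\partial h(v)$. The subgradients of $\frac12\|\cdot\|^2$ at $y$ are the $y^*$ with $\langle y^*,y\rangle=\|y\|^2=\|y^*\|^2$, which gives (3.1). $\square$

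**Theorem 3.3** (Do [4, Theorem 3.9]). *Let $f$ be a closed proper convex function on the reflexive Banach space $E$, finite at $x$, and let $z\in E^*$. These two conditions are equivalent:*

(a) *$f$ is twice epi-differentiable at $x$ relative to $z$.*

(b) *$z\in\partial f(x)$, and the proto-derivative $(\partial f)'_{x,z}$ exists and is maximal monotone.*

*Under either condition,*

$$\partial(\tfrac12f''_{x,z})=(\partial f)'_{x,z}.\tag{3.2}$$

*Proof.* (b) $\Rightarrow$ (a). Let $A$ be the limit of the $A_t$, and define

$$q(u)=\sup_{(\xi,\eta)\in A}\{\langle\eta,u\rangle-\tfrac12\langle\eta,\xi\rangle\}.\tag{3.3}$$

This function is closed and convex. It is nonnegative because $(0,0)\in A$.

Given $(\xi,\eta)\in A$, choose $(\xi_t,\eta_t)\in A_t$ tending to $(\xi,\eta)$. If $t_n\downarrow0$ and $u_n\rightharpoonup u$, then by Lemma 2.3

$$q_{t_n}(u_n)\ge q_{t_n}(\xi_{t_n})+\langle\eta_{t_n},u_n-\xi_{t_n}\rangle\longrightarrow\langle\eta,u\rangle-\tfrac12\langle\eta,\xi\rangle.$$

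Taking the supremum over $A$ proves (1.1).

With $u_n=\xi_{t_n}$, (1.1) gives $q(\xi)\le\frac12\langle\eta,\xi\rangle$, and (3.3) gives the reverse inequality. Thus

$$q(\xi)=\tfrac12\langle\eta,\xi\rangle=\lim_{t\downarrow0}q_t(\xi_t).\tag{3.4}$$

By (3.3) and (3.4), $q(u)\ge q(\xi)+\langle\eta,u-\xi\rangle$ for all $u$. So $A\subset\operatorname{gph}\partial q$, and maximality yields $A=\operatorname{gph}\partial q$. It now follows from (3.4) that the closed set $L=\liminf(\operatorname{epi}q_t)$ contains every $(v,r)\in\operatorname{epi}q$ with $\partial q(v)\ne\varnothing$.

Let $(u,r)\in\operatorname{epi}q$. Lemma 3.2, applied to $q$ and the pair $(u,0)$ for $k=1,2,\dots$, gives points $v_k$ with

$$\partial q(v_k)\ne\varnothing,\qquad q(v_k)+\tfrac k2\|v_k-u\|^2\le q(u)\le r.$$

Then $(v_k,r)\in L$ and $v_k\to u$, so $(u,r)\in L$. This proves (1.2), and (a) follows.

(a) $\Rightarrow$ (b). Let $q=\frac12f''_{x,z}$. By Lemma 2.2, $z\in\partial f(x)$ and Lemma 3.2 applies to $q$ and to each $q_t$. We use it with $k=1$.

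First, $\partial q$ is maximal monotone. Indeed, suppose $\langle\eta-w,\xi-v\rangle\ge0$ for all $(v,w)\in\operatorname{gph}\partial q$. For the pair supplied by Lemma 3.2, (3.1) then forces $(v,w)=(\xi,\eta)$.

Next let $\eta\in\partial q(\xi)$ and $t_n\downarrow0$. Let $(v_n,w_n)\in A_{t_n}$ be the pair supplied by Lemma 3.2 for $q_{t_n}$ and $(\xi,\eta)$. Comparing the minimizer $v_n$ with a sequence as in (1.2) at $\xi$, we obtain

$$\limsup\big[q_{t_n}(v_n)-\langle\eta,v_n\rangle+\tfrac12\|v_n-\xi\|^2\big]\le q(\xi)-\langle\eta,\xi\rangle.\tag{3.5}$$

As $q_{t_n}\ge0$, the sequence $(v_n)$ is bounded. Every subsequence therefore has a further subsequence with a weak limit $v$. Along the latter, (1.1) gives

$$\liminf\big[q_{t_n}(v_n)-\langle\eta,v_n\rangle\big]\ge q(v)-\langle\eta,v\rangle\ge q(\xi)-\langle\eta,\xi\rangle,$$

so $\|v_n-\xi\|\to0$ by (3.5). Hence the whole sequence tends to $\xi$, and $w_n\to\eta$ by (3.1). This shows that $\operatorname{gph}\partial q\subset\liminf A_t$.

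Finally, each $A_t$ is monotone, so $\langle\eta-w,\xi-v\rangle\ge0$ whenever $(\xi,\eta)\in\limsup A_t$ and $(v,w)\in\liminf A_t$. The maximality of $\partial q$ gives $\limsup A_t\subset\operatorname{gph}\partial q$. This proves (b) and (3.2). $\square$

**Remark 3.4.** The implication (a) $\Rightarrow$ (b) follows the usual minimization argument for that half of Attouch's theorem, and the proof of maximality goes back to Moreau [10] in Hilbert spaces. The saving lies in (b) $\Rightarrow$ (a), where Lemma 2.3 and formula (3.3) replace both results that [4] quotes from [1].

## 4. Integral functionals

Let $(S,\mathscr A,ds)$ be a $\sigma$-finite measure space, not necessarily complete, and let $1<p<\infty$. We write $\mathscr L^p$ for the Lebesgue space of $\mathbf R^N$-valued functions and identify its dual with $\mathscr L^{p'}$, where $1/p+1/p'=1$. Of the results above, only Lemma 2.2 will be used.

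**Definition 4.1.** A function $f:S\times\mathbf R^N\to\overline{\mathbf R}$ is a *normal proper convex integrand* if $f(s,\cdot)$ is closed for every $s$, is proper and convex for a.e. $s$, and

$$\{s:\operatorname{epi}f(s,\cdot)\cap U\ne\varnothing\}\in\mathscr A$$

for every open $U\subset\mathbf R^{N+1}$. Its *integral functional* is $I_f(y)=\int_Sf(s,y(s))\,ds$, with the convention $\infty-\infty=\infty$.

Null sets will be discarded without further comment. Castaing's representation theorem [14, Theorem 14.5] says that a multifunction with nonempty closed values in a Euclidean space, measurable in the above sense, has a sequence of measurable selections that is dense in each value. We therefore fix measurable functions $v_j:S\to\mathbf R^N$ and $r_j:S\to\mathbf R$ with

$$\operatorname{epi}f(s,\cdot)=\operatorname{cl}\{(v_j(s),r_j(s)):j\in\mathbf N\}.\tag{4.1}$$

In particular, for measurable $y$ the function

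$$f(s,y(s))=\sup_k\,\inf_j\{r_j(s):|v_j(s)-y(s)|<1/k\}$$

is measurable.

**Theorem 4.2** (Do [4, Theorem 5.5]). *Let $f$ be a normal proper convex integrand such that $I_f$ is proper on $\mathscr L^p$, $1<p<\infty$. Let $x\in\mathscr L^p$.*

(a) *$\partial I_f(x)$ consists of the $z\in\mathscr L^{p'}$ with $z(s)\in\partial f(s,x(s))$ for a.e. $s$.*

(b) *Let $z\in\partial I_f(x)$. If for a.e. $s$ the function $f(s,\cdot)$ is twice epi-differentiable at $x(s)$ relative to $z(s)$, then $I_f$ is twice epi-differentiable at $x$ relative to $z$, with*

$$(I_f)''_{x,z}(\xi)=\int_Sf''_{x(s),z(s)}(s,\xi(s))\,ds,\qquad\xi\in\mathscr L^p.\tag{4.2}$$

(In [4] the space containing $z$ is misprinted as $\mathscr L^p$.)

*Proof.* (a) Let $z\in\mathscr L^{p'}$ with $z(s)\in\partial f(s,x(s))$ a.e. For each $y\in\mathscr L^p$,

$$f(s,y(s))\ge f(s,x(s))+z(s)\cdot(y(s)-x(s))\quad\text{a.e.}$$

Taking one $y$ with $I_f(y)$ finite shows that $I_f(x)<\infty$, so $I_f(x)$ is finite. Integrating for arbitrary $y$ then gives $z\in\partial I_f(x)$.

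Conversely, let $z\in\partial I_f(x)$, so that $f(s,x(s))$ is integrable. Put

$$\gamma_j(s)=r_j(s)-f(s,x(s))-z(s)\cdot(v_j(s)-x(s)).$$

Let $B$ be any set of finite measure on which $v_j$ and $r_j$ are bounded. The function $y$ equal to $v_j$ on $B$ and to $x$ elsewhere lies in $\mathscr L^p$, and

$$0\le I_f(y)-I_f(x)-\langle z,y-x\rangle\le\int_B\gamma_j\,ds.$$

The set $\{\gamma_j<0\}$ is a countable union of such sets $B$, so it is null. This holds for every $j$, and (4.1) gives $z(s)\in\partial f(s,x(s))$ a.e.

(b) Fix $t_n\downarrow0$. Let $q_n(s,\cdot)$ be the quotient (2.1) of $f(s,\cdot)$ at $x(s)$ relative to $z(s)$, with $t=t_n$, and let $q(s,\cdot)=\frac12f''_{x(s),z(s)}(s,\cdot)$. By (a) and Lemma 2.2, these functions are closed, convex and nonnegative, and they vanish at $0$. The pairs

$$(u_{nj},\rho_{nj})=\big((v_j-x)/t_n,\ \gamma_j/t_n^2\big),\qquad j\in\mathbf N,$$

are measurable, and by (4.1) their values at $s$ form a dense subset of $\operatorname{epi}q_n(s,\cdot)$.

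Fix $\xi\in\mathscr L^p$ and put $\alpha(s)=q(s,\xi(s))$. Conditions (1.1) and (1.2) in $\mathbf R^N$ give

$$\alpha(s)=\sup_k\,\liminf_n\,\inf_j\{\rho_{nj}(s):|u_{nj}(s)-\xi(s)|<1/k\},$$

so $\alpha$ is measurable. The quotient (2.1) of $I_f$ for $t=t_n$ is $I_{q_n}$, and $I_q(0)=0$. It remains to verify (1.2) and (1.1) at $\xi$ for $I_{q_n}$ and $I_q$.

*The upper estimate.* We may assume $I_q(\xi)=\int\alpha<\infty$. Consider the measurable functions

$$d_n=\inf_j\big\{|u_{nj}-\xi|^p+(\rho_{nj}-\alpha)^+\big\}.$$

By density, the infimum at $s$ may equally be taken over all of $\operatorname{epi}q_n(s,\cdot)$. That set contains $(0,0)$, so $0\le d_n\le|\xi|^p$. Also $d_n(s)\to0$, by (1.2) in $\mathbf R^N$. Dominated convergence gives $\int d_n\to0$.

Choose an integrable $\omega>0$, as $\sigma$-finiteness allows. Let $\xi_n(s)=u_{nj}(s)$, where $j$ is the first index for which the expression in braces is less than $d_n(s)+\omega(s)/n$. Then $\xi_n$ is measurable, and

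$$\int_S|\xi_n-\xi|^p\,ds+\int_S\big(q_n(s,\xi_n(s))-\alpha(s)\big)^+ds\le\int_S(d_n+\omega/n)\,ds\longrightarrow0.$$

Hence $\xi_n\to\xi$ in $\mathscr L^p$ and $\limsup I_{q_n}(\xi_n)\le I_q(\xi)$.

*The lower estimate.* Now let $\xi_n\rightharpoonup\xi$ be arbitrary, and put $K=\sup_n\|\xi_n\|_p^p<\infty$. We may assume that $m=\liminf I_{q_n}(\xi_n)$ is finite and, after passing to a subsequence, that it is a limit. By Mazur's lemma, a weak limit lies in the norm-closed convex hull of each tail of the sequence. So there are finite convex combinations

$$\zeta_k=\sum_{n\ge k}\lambda_{kn}\xi_n\quad\text{with}\quad\|\zeta_k-\xi\|_p\le2^{-k},$$

and these converge to $\xi$ a.e. For $\varepsilon>0$ put

$$h_k(s)=\sum_{n\ge k}\lambda_{kn}\big[q_n(s,\xi_n(s))+\varepsilon|\xi_n(s)|^p\big]\ge0.$$

Fix $s$ with $\zeta_k(s)\to\xi(s)$, and an affine function $\ell$ with $\ell<q(s,\cdot)$ everywhere. We claim that

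$$\ell\le q_n(s,\cdot)+\varepsilon|\cdot|^p\quad\text{on }\mathbf R^N\text{ for all large }n.\tag{4.3}$$

Otherwise $q_n(s,y_n)+\varepsilon|y_n|^p<\ell(y_n)$ for suitable $y_n$ along a subsequence. These points are bounded, since $q_n\ge0$ and $p>1$. At a cluster point $y$, (1.1) gives $q(s,y)\le\ell(y)$, a contradiction.

Averaging (4.3) gives $h_k(s)\ge\ell(\zeta_k(s))$ for large $k$, so $\liminf h_k(s)\ge\ell(\xi(s))$. The closed proper convex function $q(s,\cdot)$ is the supremum of such functions $\ell$. Therefore $\liminf h_k\ge\alpha$ a.e., and Fatou's lemma yields

$$I_q(\xi)\le\liminf_k\int_Sh_k\,ds\le m+\varepsilon K.$$

Letting $\varepsilon\downarrow0$ proves (1.1), and with it (4.2). $\square$

**Remark 4.3.** Part (a) is Rockafellar's result [12, Corollary 3E]. The modification on a set $B$ and the use of measurable approximate minimizers are standard devices from that theory; compare [14, Theorem 14.60]. Claim (4.3) is an elementary form of a known fact about uniformly coercive sequences; compare [6, Theorem 2.9]. The proof of (b) is short because the quotients are nonnegative and vanish at $0$. This supplies both the majorant $|\xi|^p$ and the sign needed for Fatou's lemma. Moreover, $\ell$ is chosen after $s$ is fixed, so it need be neither measurable nor integrable in $s$. For this reason no duality theory for integral functionals is required.

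## References

1. H. Attouch, *Variational convergence for functions and operators*, Pitman, London, 1984.
2. L. D. Berkovitz, *Lower semicontinuity of integral functionals*, Trans. Amer. Math. Soc. **192** (1974), 51–57.
3. C. Christof and G. Wachsmuth, *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, arXiv:1711.02720 (2017).
4. C. N. Do, *Generalized second-order derivatives of convex functions in reflexive Banach spaces*, Trans. Amer. Math. Soc. **334** (1992), 281–301.
5. I. Ekeland and R. Temam, *Convex analysis and variational problems*, North-Holland, Amsterdam, 1976.
6. E. Giner, *A useful underestimate for the convergence of integral functionals*, arXiv:1506.06005 (2015).
7. J.-L. Joly and F. de Thélin, *Convergence of convex integrals in $\mathscr L^p$ spaces*, J. Math. Anal. Appl. **54** (1976), 230–244.
8. A. B. Levy, *Second-order epi-derivatives of integral functionals*, Set-Valued Anal. **1** (1993), 379–392.
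9. P. D. Loewen and H. H. Zheng, *Epi-derivatives of integral functionals with applications*, Trans. Amer. Math. Soc. **347** (1995), 443–459.
10. J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France **93** (1965), 273–299.
11. M. Moussaoui and A. Seeger, *Second-order subgradients of convex integral functionals*, Trans. Amer. Math. Soc. **351** (1999), 3687–3711.
12. R. T. Rockafellar, *Integral functionals, normal integrands and measurable selections*, Nonlinear Operators and the Calculus of Variations, Springer-Verlag, 1976, pp. 157–207.
13. R. T. Rockafellar, *Generalized second derivatives of convex functions and saddle functions*, Trans. Amer. Math. Soc. **322** (1990), 51–77.
14. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer-Verlag, Berlin, 1998.
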